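# Inconsistency of diffusion map particle systems for targets with a boundary or log-smooth tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diffusion map particle system (DMPS) of Li and Marzouk inverts a graph Laplacian built by averaging a Markov kernel with its transpose. Its long-time population error in Kullback–Leibler (KL) divergence is stated to be $O(\epsilon)$ on compact manifolds, where $\epsilon$ is the bandwidth, and its finite-sample behavior was left open. We prove three obstructions.

With $N$ samples, the recommended bandwidth and no spectral truncation, the long-time total variation error of the many-particle system tends to one as $N\to\infty$. This holds for every continuous positive density on the closure of a bounded Lipschitz domain. It also holds for every density on $\mathbb R^d$, $d\ge2$, with Lipschitz score, including the standard Gaussian. At the population level, for continuous positive densities on smooth compact manifolds with boundary, the flow has a smooth equilibrium with KL error of order $\log(1/\epsilon)$. For the uniform target on an interval and bounded even initial densities, the flow has an explicit limit as $\epsilon\to0$, which carries all mass to the endpoints.

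## 1. Introduction

A generative model should at least recover its target when given enough data and time. We examine this requirement for DMPS (Li and Marzouk, 2023), a training-free method that combines diffusion maps (Coifman and Lafon, 2006) with Laplacian-adjusted Wasserstein gradient descent (LAWGD; Chewi et al., 2020). Li and Marzouk state a population bound on compact manifolds and ask for a finite-sample analysis. They present unknown bounded supports as a strength of the method, and they report that it also works for unbounded supports.

In this paper, we show that the method is inconsistent in KL divergence for broad classes of targets of both kinds.

LAWGD inverts the Langevin generator on the orthogonal complement of the constants, so its velocity vanishes when the density ratio is constant. DMPS instead removes the leading eigenfunction of a kernel operator, and that eigenfunction decides where the velocity vanishes. The kernel is the arithmetic mean of the forward and backward diffusion map kernels. We show that taking this mean adds an attractive potential wherever the degree function varies. At a boundary, or on a small cluster of outliers, the potential does not weaken as the bandwidth shrinks, and it pulls the leading eigenfunction out of the bulk.

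This has three consequences.

First, consider the sample-based algorithm with the median bandwidth rule and no spectral truncation. Let the target be continuous and positive on the closure of a bounded Lipschitz domain, or have Lipschitz score on $\mathbb R^d$ with $d\ge2$. Then the long-time total variation error of the many-particle system tends to one, for every initialization (Theorem 5.1).

Second, for a continuous positive density on a smooth compact manifold with boundary, the population flow has an equilibrium at mean distance $O(\sqrt\epsilon)$ from the boundary. Its KL error is $\Theta(\log(1/\epsilon))$ (Theorem 6.1).

Finally, the failure can occur in finite time. Let $\pi$ be uniform on $[-1,1]$ and start the population flow at $\pi$ itself. As $\epsilon\to0$, its law at time $t$ converges to
$$
\frac{1}{1+2t}\,\pi+\frac{t}{1+2t}\,(\delta_{-1}+\delta_1)
$$
(Theorem 6.2).

These results are asymptotic and do not conflict with good experiments at moderate sample sizes. We make no claim about closed manifolds.

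## 2. Notation and preliminaries

The target is $\pi$. When it has a Lebesgue density, that density is also written $\pi$. The samples $z^1,\dots,z^N\in\mathbb R^d$ are i.i.d. from $\pi$, with empirical measure $\pi_N$.

We put $\sigma=\sqrt\epsilon$ and let $K_\epsilon(x,y)$ be the $\mathcal N(0,\epsilon I)$ density at $x-y$. The standard normal density and distribution function on $\mathbb R$ are $\varphi$ and $\Phi$. Total variation (TV) takes values in $[0,1]$, and vague convergence means convergence against $C_c(\mathbb R^d)$. Positive constants $c,C$ are independent of $\epsilon$ and $N$ unless stated otherwise. We write $O(\sigma^\infty)$ for a quantity that is $O(\sigma^n)$ for every $n$.

## 3. A review of DMPS

### 3.1 The averaged kernel

Let $\nu\neq0$ be a measure whose mass on unit cubes is uniformly bounded. For $x,y\in\mathbb R^d$, define
$$
q(x)=\int K_\epsilon(x,y)\,d\nu(y),\qquad M(x,y)=\frac{K_\epsilon(x,y)}{\sqrt{q(x)q(y)}},\qquad m(x)=\int M(x,y)\,d\nu(y),
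$$
$$
P(x,y)=\frac{M(x,y)}2\Big(\frac1{m(x)}+\frac1{m(y)}\Big),\qquad Tf(x)=\int P(x,y)f(y)\,d\nu(y).\tag{1}
$$
Multiplying $\nu$ or $K_\epsilon$ by a constant changes neither $m$ nor $T$. Thus $\nu=\pi_N$ and $\nu=\pi$ give exactly the operators of Li and Marzouk.

Let $\lambda(\nu)$ be the supremum of $\langle f,Tf\rangle/\|f\|^2$ over $f\in C_c$, with inner products in $L^2(\nu)$. If $\nu$ has compact support, then $T$ is compact and self-adjoint with a positive kernel. By the Perron–Frobenius–Jentzsch theorem, $\lambda_0=\lambda(\nu)$ is a simple eigenvalue with a positive normalized eigenfunction $\phi_0$.

When the support of $\pi$ has dimension $k$, the *blow-up* of $\nu$ at $x$ is $\sigma^{-k}$ times its image under $y\mapsto(y-x)/\sigma$. Blowing up makes the bandwidth equal to one and preserves the spectrum.

### 3.2 The algorithm and its population limit

Take $\nu=\pi_N$, and let $(\lambda_i,\phi_i)_{i=0}^{N-1}$ be orthonormal eigenpairs of $T$. Particles with law $\mu$ move with velocity
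$$
v[\mu]=-\sum_{i=0}^{N-1}w_i\,a_i(\mu)\,\nabla T\phi_i,\qquad a_i(\mu)=\int T\phi_i\,d\mu.\tag{2}
$$
DMPS uses $w_0=0$ and $w_i\propto\lambda_i^{-2}(1-\lambda_i)^{-1}$ for $i\ge1$. It repeats the update $x\leftarrow x+h\,v[\mu](x)$ until the mean displacement is below a tolerance. The recommended bandwidth is the *median rule* $\epsilon=\mathrm{med}^2/(2\log N)$, where $\mathrm{med}$ is the median distance between samples.

Now take $\nu=\pi$. Let $G$ vanish on $\phi_0$ and on $\ker(I-T)$, and equal $\epsilon(I-T)^{-1}$ on their orthogonal complement. The population flow is
$$
\partial_t\mu_t=\operatorname{div}\Big(\mu_t\,\nabla G\frac{d\mu_t}{d\pi}\Big).\tag{3}
$$
For a compact manifold and a twice differentiable density ratio, the convergence theorem of Li and Marzouk states that
$$
D_{\rm KL}(\mu_t\|\pi)\le\big(O(\epsilon)+D_{\rm KL}(\mu_0\|\pi)\big)e^{-t}+O(\epsilon).\tag{4}
$$
The statement does not specify whether a boundary is allowed. All four of their synthetic targets have one.

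## 4. Spectrum of the averaged kernel

Li and Marzouk take $\lambda_0=1$. The following identity shows when this fails. Set
$$
\Gamma(x,y)=\frac{m(x)+m(y)}{2\sqrt{m(x)m(y)}}\ge1,\qquad W(x)=\int M(x,y)\big(\Gamma(x,y)-1\big)\,d\nu(y)\ge0 .
$$

**Lemma 4.1.** *Let $\nu$ be compactly supported, or Lebesgue measure on a half-line. For $f=\sqrt m\,g\in L^2(\nu)$,*
$$
\langle f,(I-T)f\rangle=\frac12\iint M\Gamma\,\big(g(x)-g(y)\big)^2\,d\nu\,d\nu-\int Wg^2\,d\nu.\tag{5}
$$
*In the compactly supported case, $\lambda_0>1$ unless $m$ is constant on the support of $\nu$.*

*Proof.* We have $P(x,y)\sqrt{m(x)m(y)}=M\Gamma$ and $\int M\Gamma\,d\nu(y)=m(x)+W(x)$. Expanding the square gives (5). For the last claim take $g=1$. ∎

Thus $I-T$ is a nonlocal Schrödinger operator with an attractive potential. In one dimension even a weak attraction creates a bound state (cf. Simon, 1976), and a flat boundary poses a one-dimensional problem.

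**Lemma 4.2.** *There is an absolute constant $\delta_*>0$ such that $\lambda(\nu)\ge1+2\delta_*$ whenever $\epsilon=1$ and $\nu$ is Lebesgue measure on a half-plane of dimension $k\ge1$ in $\mathbb R^d$.*

*Proof.* On $[0,\infty)$ we have $q=\Phi$ and
$$
m(x)=\Phi(x)^{-1/2}\int_0^\infty\varphi(x-y)\Phi(y)^{-1/2}\,dy.\tag{6}
$$
Hence $2^{-1/2}\le m\le2^{1/2}$ and $M\le2\varphi(x-y)$. Also $m(0)=2(\sqrt2-1)$, while $m(x)\to1$ at infinity. So $m$ is not constant, and $W>0$.

Insert $g=(1-x/R)_+$ in (5). The first term is $O(1/R)$, while $\int Wg^2$ is positive and increasing in $R$. The form is therefore negative for large $R$, which proves the case $k=1$.

On a $k$-dimensional half-plane, $T$ is the tensor product of the half-line operator with Gaussian convolution on $\mathbb R^{k-1}$. The Rayleigh quotients of the second factor approach one. ∎

To transfer this to curved domains and to samples, we use a continuity property.

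**Lemma 4.3.** *Let $\epsilon=1$. Suppose $\nu_n\to\nu\ne0$ vaguely and $\nu_n(Q)\le C$ for all $n$ and all unit cubes $Q$. Then $q_n,m_n,P_n$ converge locally uniformly to $q,m,P$, and $\liminf\lambda(\nu_n)\ge\lambda(\nu)$.*

*Proof.* Gaussian decay and the cube bound give $q_n\to q>0$ locally uniformly. On a unit cube $Q$ we have $q_n\ge c\,\nu_n(Q)$. So the measures $q_n^{-1/2}\nu_n$ also satisfy a uniform cube bound, and they converge vaguely to $q^{-1/2}\nu$. Convolving them with the Gaussian gives the convergence of $m_n$, and hence of $P_n$. The Rayleigh quotient of each $f\in C_c$ that is nonzero in $L^2(\nu)$ then converges. ∎

## 5. The generative model with finitely many samples

### 5.1 A lower bound

We consider two classes of targets, each with an associated open set $\Omega$.

**(A)** The set $\Omega\subset\mathbb R^d$ is bounded, and near at least one boundary point it is the region above a Lipschitz graph (a half-line if $d=1$). The density vanishes off $\Omega$, and on $\Omega$ it agrees with a continuous positive function on $\overline\Omega$.

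**(B)** We have $d\ge2$, $\Omega=\mathbb R^d$, and $\pi=e^{-V}$ with $\nabla V$ Lipschitz.

The bandwidth may depend on the data. We assume that for some $\kappa>0$ and some deterministic $s=s_N\to0$,
$$
\mathbb P(\kappa s\le\sigma\le s)\to1,\qquad \frac{Ns^d}{\log N}\to\infty,\qquad\text{and, in case (B), }\ s^2\log N=O(1).\tag{7}
$$
The median rule satisfies (7) with $s=C/\sqrt{\log N}$. Indeed, with probability tending to one, $\mathrm{med}$ lies between the quartiles of the law of $|z^1-z^2|$.

Call the real weights in (2) *admissible* if at most one is zero. This includes DMPS whenever it is defined. It also includes variants that keep all eigenpairs, discard a different one, or damp the inverses by ridge regularization.

Call a sequence of probability measures *stalling* if $\int|v[\mu_n]|\,d\mu_n\to0$, with the sample held fixed. This is the stopping rule with the tolerance sent to zero. Lemma 5.2 shows that the flow of (2) stalls from every initial law.

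**Theorem 5.1.** *Assume (A) or (B), together with (7). Fix a compact set $A\subset\Omega$ and $\gamma>0$. With probability tending to one as $N\to\infty$, the following hold simultaneously for all admissible weights and all stalling sequences $(\mu_n)$.*

1. *Every vague limit point $\mu$ is either carried by a closed Lebesgue-null set or satisfies $\mu(A)\le\gamma$. The second alternative holds whenever $v[\mu_n]\to0$ pointwise.*
2. $\liminf_n\mathrm{TV}(\mu_n,\pi)\ge\pi(A)-\gamma$.

Since $A$ and $\gamma$ are arbitrary and $D_{\rm KL}\ge-\log(1-\mathrm{TV}^2)$, the many-particle flow satisfies
$$
\inf_{\mu_0}\liminf_{t\to\infty}\mathrm{TV}(\mu_t,\pi)\to1,\qquad \inf_{\mu_0}\liminf_{t\to\infty}D_{\rm KL}(\mu_t\|\pi)\to\infty
$$
in probability. Part 2 has content for absolutely continuous particle laws, which is the setting of (4). Part 1 also constrains finite clouds: a cloud whose velocity field vanishes identically has at most a fraction $\gamma$ of its particles in $A$.

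### 5.2 Limits of stalling sequences

Here $\nu=\pi_N$ is fixed, the samples are distinct, and constants may depend on the sample and the weights.

**Lemma 5.2.** *Let the weights be admissible.*

*(i) The flow $\partial_t\mu_t+\operatorname{div}(\mu_tv[\mu_t])=0$ is stalling along every sequence $t_n\to\infty$. So are its Euler iterates for sufficiently small $h$.*

*(ii) Let $(\mu_n)$ be stalling and converge vaguely to $\mu$. Then either $\mu$ is carried by a closed null set, or there is $F\ge0$ in $L^2(\pi_N)$ such that, along a subsequence,*
$$
TF=\lambda_0F,\qquad \int Tf\,d\mu_n\to\langle f,F\rangle\quad\text{for all }f.\tag{8}
$$
*The second alternative holds if $v[\mu_n]\to0$ pointwise.*

*Proof.* The two terms of (1) give $2Tf=\sum_j(p_j+r_j)f(z^j)$, where
$$
p_j(x)=\frac{b_je^{x\cdot z^j/\epsilon}}{\sum_lb_le^{x\cdot z^l/\epsilon}},\qquad r_j(x)=b_j'\sqrt{K_\epsilon(x,z^j)}\ \sqrt{\frac{K_\epsilon(x,z^j)}{\sum_lK_\epsilon(x,z^l)}}
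$$
with $b_j,b_j'>0$. Both fractions are softmax functions of affine functions of $x$. Thus $p_j$ and $r_j$ are real analytic and bounded, with bounded derivatives of every order, and $r_j$ has Gaussian decay.

(i) The energy $E=\frac12\sum_iw_ia_i^2$ is bounded. Along the flow, $\dot E=-D$ with $D=\int|v[\mu_t]|^2\,d\mu_t$. The derivative bounds make $\dot D$ bounded, and $D$ is integrable, so $D\to0$. For the Euler scheme, Taylor expansion gives $E_{n+1}\le E_n-(h-Ch^2)D_n$, so $\sum_nD_n<\infty$ for small $h$.

(ii) We first show that if $Tf$ equals a constant $b$ on $\mathbb R^d$, then $f=0$. In that case $\sum_jp_j(x)(f(z^j)-2b)$ has Gaussian decay. Choose a direction $e$ such that the numbers $e\cdot z^j$ are distinct. The exponential sum
$$
\sum_jb_j\big(f(z^j)-2b\big)e^{t\,e\cdot z^j/\epsilon}
$$
then decays faster than every exponential as $t\to\infty$, so its coefficients vanish. Hence $f=2b$ and $b\sum_jr_j\equiv0$, which forces $b=0$.

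Now pass to a subsequence along which the bounded vectors $F_n(z^j)=\int P(x,z^j)\,d\mu_n(x)$ converge to some $F\ge0$. This gives the second part of (8). It also gives uniform convergence of $v[\mu_n]$ to the analytic field
$$
v=-\nabla T\Big(\sum_iw_i\langle F,\phi_i\rangle\phi_i\Big).
$$
Stalling implies $\int|v|\,d\mu=0$. If $v\not\equiv0$, then $\mu$ is carried by the closed null set $\{v=0\}$.

If $v\equiv0$, the first step gives $w_i\langle F,\phi_i\rangle=0$ for all $i$. So $F$ is a multiple of a single $\phi_i$. If $i\ne0$, then $F\ge0$ is orthogonal to $\phi_0>0$, and $F=0$. In either case $TF=\lambda_0F$. ∎

### 5.3 The leading eigenvalue

We first record two facts. In case (B), let $L>0$ be a Lipschitz constant for $\nabla V$. Integrating the inequality $e^{-V(x+y)}\ge e^{-V(x)-\nabla V(x)\cdot y-L|y|^2/2}$ over $y$ gives
$$
|\nabla V|^2\le2L(V+C).\tag{9}
$$
Hence $\pi$ is bounded and Lipschitz. Being integrable, it tends to zero at infinity. In case (A), $\pi$ is bounded by assumption.

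Next, there is a sequence $\theta_N\to0$ such that, with probability tending to one,
$$
|\pi_N(Q)-\pi(Q)|\le\theta_N|Q|\quad\text{for every cube }Q\text{ of the grid }\theta_Ns\,\mathbb Z^d.\tag{10}
$$
To see this, fix $\theta>0$. At most $N^2$ cubes have $\pi(Q)\ge N^{-2}$, and by Bernstein's inequality each violates the bound with probability at most $2e^{-c_\theta Ns^d}$. For large $N$, any other cube needs at least three samples to violate it. The total probability of this is at most $\sum N^3\pi(Q)^3\le1/N$. Now let $\theta$ decrease slowly.

Below, deterministic limits are taken along an arbitrary sequence of samples satisfying (10) and $\kappa s\le\sigma\le s$. Along such a sequence, the blow-ups of $\pi_N$ are uniformly bounded on unit cubes and have the same vague limits as those of $\pi$.

**Lemma 5.3.** *Under the assumptions of Theorem 5.1, there is $\delta>0$ with $\mathbb P(\lambda_0\ge1+\delta)\to1$.*

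*Proof.* In case (A), Rademacher's theorem gives a boundary point at which the graph is differentiable. The blow-ups there converge to a multiple of Lebesgue measure on a half-space. Lemmas 4.2 and 4.3 give the claim with $\delta=\delta_*$.

In case (B), we find an isolated triple of samples.

*Step 1: a triple suffices.* Write $\omega_{ij}=e^{-|z^i-z^j|^2/2\epsilon}$ and $D_i=\sum_j\omega_{ij}\ge1$. The matrix of $T$ has entries
$$
\frac{\omega_{ij}}{2\sqrt{D_iD_j}}\Big(\frac1{m_i}+\frac1{m_j}\Big),\qquad m_i=\sum_j\frac{\omega_{ij}}{\sqrt{D_iD_j}}.
$$
Consider the data set consisting only of $x,x,x+se_1$. It has $D_1=D_2>D_3$, and therefore $m_1>1>m_3$. By Lemma 4.1 and compactness, its leading eigenvalue is at least $1+2\delta$ for some $\delta>0$, uniformly over $\sigma/s\in[\kappa,1]$.

Suppose that three of the actual samples lie within $\alpha s$ of these three positions, where $\alpha<1/2$. Suppose also that all the others lie outside $B(x,10s)$ and satisfy
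$$
\sum_{\text{other }j}e^{-|z^j-x|^2/4s^2}\le\alpha.\tag{11}
$$
For $i$ in the triple, the other samples then contribute at most $\alpha$ to $D_i$. Since every $D_j\ge1$, they also contribute at most $\alpha$ to $m_i$. Fix $\alpha$ so small that the corresponding $3\times3$ principal submatrix has an eigenvalue of at least $1+\delta$. Then $\lambda_0\ge1+\delta$.

*Step 2: a triple exists.* Fix $R\ge10$ and $J$ distinct rays from the origin. We can take $J$ arbitrarily large because $d\ge2$. For large $N$, each ray contains a point $x_l$ with $Ns^d\pi(x_l)=1$. These points tend to infinity, and so do their mutual distances. By (7) and (9), $s|\nabla V(x_l)|\le C$. Hence, for large $N$,
$$
\big|\log\big(Ns^d\pi(x_l+sy)\big)\big|\le C|y|+|y|^2/8\qquad(y\in\mathbb R^d).\tag{12}
$$

Split each ball $B(x_l,Rs)$ into $B(x_l,\alpha s)$, $B(x_l+se_1,\alpha s)$ and the remainder. By (12), the expected sample counts of these $3J$ sets lie in a compact subset of $(0,\infty)$ that does not depend on $J$ or $N$. Their joint law is within $o(1)$ in total variation of that of independent Poisson variables. So some ball has counts $(2,1,0)$, except with probability $(1-p_R)^J+o(1)$, where $p_R>0$. Select the first such ball.

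Condition on the samples that fall in the $J$ balls. The remaining samples are independent, with density at most $2\pi(\cdot)$ outside the balls. By (12), their expected contribution to (11) is at most
$$
\tau_R=2\int_{|y|>R}e^{C|y|-|y|^2/8}\,dy.
$$
The unselected balls contain $O_{\mathbb P}(1)$ samples, whose contribution is $o_{\mathbb P}(1)$. Markov's inequality gives
$$
\limsup_N\mathbb P(\lambda_0<1+\delta)\le(1-p_R)^J+2\tau_R/\alpha.
$$
Let $J\to\infty$ and then $R\to\infty$. ∎

### 5.4 Proof of Theorem 5.1

Choose $\chi\in C_c(\Omega;[0,1])$ equal to one on $A$, and let $S$ be its support. Choose $r>0$ and $\tilde\chi\in C_c(\Omega;[0,1])$ equal to one within distance $3r$ of $S$. We claim that for large $N$,
$$
T\chi\ge\tfrac12\ \text{ on }A,\qquad T\tilde\chi\le C\ \text{ on }\mathbb R^d,\qquad T\chi\le\chi+o(1)\,T\tilde\chi\ \text{ on }\mathbb R^d.\tag{13}
$$

Blow-ups at points converging to $x\in\Omega$ tend to $\pi(x)$ times Lebesgue measure. By Lemma 4.3, $q\to\pi$ and $m\to1$ locally uniformly in $\Omega$. It follows that $T\chi\to\chi$ and $T\tilde\chi\to\tilde\chi$ locally uniformly in $\Omega$. This proves the first inequality, and the third within distance $2r$ of $S$.

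The cube bound gives $q\le C$ everywhere. Since $q$ and $m$ are bounded below on the support of $\tilde\chi$, the two terms of (1) give $T\tilde\chi\le\frac12+C\sqrt q\le C$. This is the second inequality.

Finally, let $\Delta=\operatorname{dist}(x,S)\ge2r$. For $y$ in the support of $\tilde\chi$,
$$
P(x,y)\asymp K_\epsilon(x,y)\,q(x)^{-1/2}\big(1+1/m(x)\big).
$$
Start from a point of $S$ nearest to $x$, move a distance $2r$ toward $x$, and take the ball of radius $r$ there. On this ball $\tilde\chi=1$ and $|x-y|\le\Delta-r$. By (10), its $\pi_N$-mass is at least $c$. Therefore
$$
\frac{T\chi(x)}{T\tilde\chi(x)}\le C\exp\Big(-\frac{\Delta^2-(\Delta-r)^2}{2\epsilon}\Big)\le Ce^{-r^2/\epsilon},
$$
which completes (13).

Now suppose that $\lambda_0\ge1+\delta$, as in Lemma 5.3, and that the second alternative of Lemma 5.2 holds. By (8) and (13), $\langle\tilde\chi,F\rangle\le C$. Pairing the third inequality of (13) with $F\ge0$ gives
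$$
(\lambda_0-1)\langle\chi,F\rangle\le o(1)\,\lambda_0\langle\tilde\chi,F\rangle .
$$
So $\langle\chi,F\rangle=o(1)$, uniformly over the weights and the sequence. By vague lower semicontinuity,
$$
\mu(A)\le2\int T\chi\,d\mu\le2\langle\chi,F\rangle=o(1).
$$
This proves part 1.

For part 2, take a subsequence that attains the lower limit and converges vaguely to some $\mu$. For each compact $B$ we have $\limsup\mu_n(B)\le\mu(B)$, so the lower limit is at least $\pi(B)-\mu(B)$. In the first alternative, let $B$ exhaust the complement of the null set. In the second, take $B=A$. ∎

## 6. Population analysis

### 6.1 An equilibrium at the boundary

We now take $\nu=\pi$ and set $\mu^*_\epsilon=\phi_0\pi/\int\phi_0\,d\pi$. Its density ratio is smooth and positive, because $\phi_0=T\phi_0/\lambda_0$. Since $G\phi_0=0$, it is a stationary solution of (3).

**Theorem 6.1.** *Let $\mathcal D\subset\mathbb R^d$ be a smooth compact $k$-dimensional submanifold with nonempty boundary. Let $\pi$ have a continuous positive density with respect to its volume measure. For all small $\epsilon$,*
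$$
\lambda_0\ge1+\delta_*,\qquad\int\operatorname{dist}(x,\partial\mathcal D)\,d\mu_\epsilon^*\le C\sqrt\epsilon,
$$
$$
\tfrac12\log\tfrac1\epsilon-C\le D_{\rm KL}(\mu_\epsilon^*\|\pi)\le\tfrac k2\log\tfrac1\epsilon+C.
$$

*Proof.* The blow-ups at a boundary point converge to a multiple of Lebesgue measure on a half-plane. Lemmas 4.2 and 4.3 give the first claim.

For $x\in\mathcal D$ and $r\le1$ we have $\pi(B(x,r))\asymp r^k$. Hence $q\asymp\sigma^{k-d}$ and $m\asymp1$ on $\mathcal D$, and
$$
P(x,y)\le C\sigma^{-k}e^{-|x-y|^2/2\epsilon}\qquad(x,y\in\mathcal D).\tag{14}
$$

Let $\rho=\operatorname{dist}(\cdot,\partial\mathcal D)$. If $x_\epsilon\in\mathcal D$ and $\rho(x_\epsilon)/\sigma\to\infty$, the blow-ups at $x_\epsilon$ converge along subsequences to multiples of Lebesgue measure on $k$-planes. Lemma 4.3 and (14) then give $T1(x_\epsilon)\to1$. So there is $R$ such that, for small $\epsilon$, $T1\le1+\delta_*/2$ wherever $\rho\ge R\sigma$. Elsewhere on $\mathcal D$, $T1\le C$. Since $\rho$ is 1-Lipschitz,
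$$
T\rho\le\rho\,T1+C\sigma\le(1+\delta_*/2)\rho+C'\sigma.
$$
By symmetry, $\int T\rho\,d\mu_\epsilon^*=\lambda_0\int\rho\,d\mu_\epsilon^*$. This proves the second claim.

The variational formula for relative entropy and the bound $\pi(\rho\le r)\le Cr$ give
$$
D_{\rm KL}(\mu^*_\epsilon\|\pi)\ge-\int\frac\rho\sigma\,d\mu_\epsilon^*-\log\int e^{-\rho/\sigma}\,d\pi\ge\log\frac1\sigma-C.
$$
For the upper bound, the density ratio $u$ satisfies $u=Tu/\lambda_0\le C\sigma^{-k}$ by (14). ∎

So when there is a boundary, no version of (4) that is uniform in $\mu_0$ can have a residual term smaller than $\frac12\log(1/\epsilon)-C$.

### 6.2 The flow on an interval

The equilibrium above depends on $\epsilon$. We next show that fixed initial conditions fail too. Let $\pi$ be uniform on $[-1,1]$, put $u=d\mu_t/d\pi$, and let primes denote derivatives in $x$. Keeping $\mu_t$ a probability measure on the interval imposes zero flux, so (3) reads
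$$
\frac d{dt}\int\zeta u\,dx=-\int\zeta'\,u\,(Gu)'\,dx\qquad\text{for all }\zeta\in H^1(-1,1).\tag{15}
$$
For small $\epsilon$ and bounded $u_0$, there is a unique solution $u\ge0$ with $u,u^2\in L^2(0,\tau;H^1)$ for all $\tau$ (Appendix C).

**Theorem 6.2.** *Let $\pi$ be uniform on $[-1,1]$, and let $u_0=d\mu_0/d\pi$ be even and bounded. Set $U_0(x)=\int_0^xu_0$. Let $\bar\mu_t$ be the image of $\mu_0$ under $x\mapsto x+2tU_0(x)$, followed by projection onto $[-1,1]$. For every $\tau<\infty$, the solution of (15) satisfies*
$$
\sup_{t\le\tau}W_1(\mu_t,\bar\mu_t)\to0\qquad\text{as }\epsilon\to0,
$$
*where $W_1$ is the Wasserstein distance. For every $t>0$, we have $\bar\mu_t((-1,1))\le1/(2t)$, and $D_{\rm KL}(\mu_t\|\pi)\to\infty$ as $\epsilon\to0$.*

*Proof.* Extend $u$ by zero and put $U(t,x)=\int_0^xu$. This function is odd and $|U|\le1$. Let $\eta$ be the even Schwartz function with Fourier transform
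$$
\hat\eta(\xi)=\frac{\xi^2/2}{e^{\xi^2/2}-1},
$$
so that $\int\eta=1$, and set $\eta_\sigma=\sigma^{-1}\eta(\cdot/\sigma)$. Appendices B and C prove that, for every $a<1$,
$$
(Gu)'=\epsilon u'-2\eta_\sigma*U+O(\sigma^\infty)\quad\text{uniformly on }[-a,a],\tag{16}
$$
$$
\int_0^\tau\!\!\int_{-a}^a\big(u^2+\epsilon u'^2\big)\,dx\,dt\le C_{a,\tau}.\tag{17}
$$

By (15) and parity, $\partial_tU=u(Gu)'$. Hence
$$
\partial_tU+(U^2)'=\mathcal R,\qquad\mathcal R=\epsilon uu'+2u\,(U-\eta_\sigma*U)+O(\sigma^\infty)u.
$$
For $a<b<1$, the decay of $\eta$ gives
$$
\|U-\eta_\sigma*U\|_{L^2(0,a)}\le C\sigma\|u\|_{L^2(-b,b)}+O(\sigma^\infty).
$$
By (17) and Cauchy–Schwarz, $\|\mathcal R\|_{L^1((0,\tau)\times(0,a))}\le C\sigma$.

Define $\bar U$ by $\bar U(t,x+2tU_0(x))=U_0(x)$. It is Lipschitz and solves the same equation with $\mathcal R=0$. For $x\ge0$, both $U$ and $\bar U$ are nonnegative $H^1$ functions of $(t,x)$. The chain rule gives
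$$
\partial_t|U-\bar U|+\partial_x|U^2-\bar U^2|\le|\mathcal R|.
$$
Both functions vanish at $x=0$, and they agree at $t=0$. Integrating gives $\int_0^a|U-\bar U|\,dx\le C\sigma$ for $t\le\tau$.

On $(-1,1)$, the distribution functions of $\mu_t$ and $\bar\mu_t$ are $(1+U)/2$ and $(1+\bar U)/2$. Thus
$$
W_1(\mu_t,\bar\mu_t)=\int_0^1|U-\bar U|\,dx\le C_{a,\tau}\,\sigma+(1-a).
$$
Let $\epsilon\to0$ and then $a\to1$.

Finally, $\bar\mu_t((-1,1))=U_0(x_t)$, where $x_t\ge0$ solves $x_t+2tU_0(x_t)=1$. This is at most $1/(2t)$. Whenever $U_0(x_t)<1$, the limit has atoms, and lower semicontinuity gives $D_{\rm KL}(\mu_t\|\pi)\to\infty$. The inequality $U_0(x_t)<1$ holds exactly when $t>(1-r_0)/2$, where $r_0=\max\operatorname{supp}\mu_0$. ∎

**Restriction on the last assertion.** The KL claim in Theorem 6.2 must be narrowed to the range just proved, $t>(1-r_0)/2$. It holds for all $t>0$ when the support of $\mu_0$ reaches the endpoints, as it does for $\mu_0=\pi$, and for all $t\ge1/2$ in every case. The other assertions need no restriction.

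Taking $u_0=1$ gives the formula in the introduction. On the same time scale, exact LAWGD has velocity $2(U-x)$, whereas the DMPS limit has velocity $2U$. The repulsion between particles survives, and the attraction to the target disappears.

## 7. Related work

The closest guarantee is (4). Xu et al. (2025) prove a bound of similar form for a Koopman-based successor of DMPS, assuming control of the spectral tail and of the operator error along the flow. Stéphanovitch and Aamari (2026) give lower bounds on the speed of fixed-bandwidth drifting flows on the torus. Our bounds concern where the flow ends, and they persist as the bandwidth vanishes. We know of no earlier inconsistency theorem for DMPS in the literature.

On manifolds with boundary, the random-walk Laplacian converges to a Neumann Laplacian (Coifman and Lafon, 2006; Singer and Wu, 2017). Zhou and Belkin (2011) showed that pointwise boundary behavior depends on the normalization.

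Peoples and Harlim (2023) study the averaged kernel (1) with $M$ replaced by $K_\epsilon$, and state Neumann spectral convergence for $(I-T)/\epsilon$. Lemmas 4.1–4.3 hold for that kernel with the same proofs, now with $m=\Phi$ on the half-line. Its lowest eigenvalue is therefore at most $-c/\epsilon$ whenever there is a boundary. This conflicts with Corollary 4.1 of their March 2023 version, for the operator defined in their equations (6) and (8). We have not examined other versions.

Several ideas in our proofs are classical:

- Symmetrizing a nonnegative matrix cannot lower its Perron root (Levinger, 1970).
- The test function in Lemma 4.2 adapts the weak-coupling argument for Schrödinger operators (Simon, 1976).
- Small peripheral subgraphs can dominate the spectra of sparse graphs (Zhang and Rohe, 2018).
- One-dimensional Coulomb flows are linked to Burgers' equation through their distribution functions (Bonaschi et al., 2015).

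The contribution here is to show that the excess $\lambda_0-1$ survives the continuum limit, and to determine its effect on the generated distribution.

## 8. Conclusion

The $O(\epsilon)$ bound for DMPS does not extend to manifolds with boundary. For the target classes (A) and (B) and the bandwidths (7), the untruncated algorithm has no vanishing long-time error bound in TV or KL.

The population obstruction comes from the arithmetic mean. The geometric mean of the two kernels replaces $\Gamma$ by one in (5), so that $\lambda_0=1$ and $\phi_0\propto\sqrt m$. In the setting of Theorem 6.1, $m\asymp1$ and $m\to1$ in the interior, so the KL error of that equilibrium tends to zero. A doubly stochastic normalization (Wormell and Reich, 2021) makes $\pi$ itself stationary.

Theorem 5.1 does not cover hard spectral truncation. It also leaves open whether a singular finite-sample limit can be close to $\pi$ in Wasserstein distance.

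## Appendix A. Spectral properties on the interval

In the appendices, $\nu$ is Lebesgue measure on the interval, and unlabeled norms are $L^2$ norms.

**Lemma A.1.** *For small $\epsilon$, we have $\lambda_0\ge\lambda_1\ge1+\delta_*$, and the rest of the spectrum of $T$ lies below $1-c\epsilon$. In particular, $\ker(I-T)=0$ and $\|G\|\le C$.*

*Proof.* Rescale to bandwidth one on $[0,\ell]$, where $\ell=2/\sigma$. By Lemma 4.2, some compactly supported function has half-line Rayleigh quotient above $1+\delta_*$. Place a copy at each endpoint. Their quotients converge as in Lemma 4.3, and their cross term tends to zero. Hence $\lambda_1\ge1+\delta_*$.

*The size of the half-line potential.* Put $\beta=1-2^{-1/2}$. For $y\ge0$, convexity and the bound $1-\Phi(y)\le\frac12e^{-y^2/2}$ give
$$
\Phi(y)^{1/2}\ge1-\beta e^{-y^2/2},\qquad\Phi(y)^{-1/2}\le1+\sqrt2\,\beta e^{-y^2/2}.
$$
Also,
$$
\int_0^\infty\varphi(x-y)e^{-y^2/2}\,dy=2^{-1/2}e^{-x^2/4}\,\Phi(x/\sqrt2).
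$$
Inserting these in (6) gives $\sqrt\Phi\le m\le1+\beta e^{-x^2/4}$, and so $|m-1|\le\beta e^{-x^2/4}$. Since $m^2\ge\frac12$,
$$
\Gamma(x,y)-1\le\frac{(m(x)-m(y))^2}{8m(x)m(y)}\le\frac{\beta^2}2\big(e^{-x^2/2}+e^{-y^2/2}\big).
$$
Thus $\|W\|_\infty\le\beta^2(1+\beta)$. Using symmetry, $x+y\le2x+(y-x)_+$, and $M\le2\varphi(x-y)$, we also get
$$
2\int_0^\infty xW\,dx\le\beta^2\iint M(x,y)(x+y)e^{-x^2/2}\,dy\,dx\le\beta^2\int_0^\infty\big(2(1+\beta)x+2\varphi(0)\big)e^{-x^2/2}\,dx=\beta^2(3+2\beta).
$$
The two bounds sum to $\beta^2(4+3\beta)<0.42$.

On $[0,\ell/2]$, Gaussian decay shows that the potential of the interval differs from that of the half-line by $O(e^{-c\ell^2})$. The interval's potential is symmetric about $\ell/2$, and for large $\ell$ it satisfies
$$
\|W\|_\infty+2\int_0^{\ell/2}xW\,dx\le0.45.\tag{18}
$$

*The kinetic term.* Let $H=-\frac12\partial_x^2$ on $[0,\ell]$ with Neumann conditions. For $g\in L^2$, set $g_2=(I+H)^{-1}g$ and $g_1=g-g_2$, and put
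$$
\mathcal E=\|g_1\|^2+\tfrac12\|g_2'\|^2=\langle g,H(I+H)^{-1}g\rangle\le\langle g,(I-e^{-H})g\rangle.
$$
By the method of images, the kernel of $e^{-H}$ is at most $2\varphi(x-y)+Ce^{-\ell^2/2}$. Indeed, $x+y$ and $2\ell-x-y$ are both at least $|x-y|$, and one of them is at least $\ell$. Since $M\Gamma\ge\varphi(x-y)$, the first term of (5) is at least
$$
\tfrac12\mathcal E-C\ell e^{-\ell^2/2}\|g\|^2.
$$

*Conclusion.* Impose the two linear conditions $g_2(0)=g_2(\ell)=0$. Then $g_2(x)^2\le x\int_0^{\ell/2}g_2'^2$ on the left half, and symmetrically on the right. The triangle inequality in $L^2(W\,dx)$, Cauchy–Schwarz and (18) give $\int Wg^2\le0.45\,\mathcal E$. Poincaré's inequality gives $\|g\|^2\le C\ell^2\mathcal E$. Hence (5) is at least $c\ell^{-2}\|f\|^2$ on a subspace of codimension two. The min–max principle completes the proof. ∎

## Appendix B. The velocity in the interior

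**Lemma B.1.** *Let $u\in L^2(-1,1)$ be even and nonnegative with $\int u=2$, and put $w=Gu-\epsilon u$. For each $a<1$, uniformly in $u$ and on $J_a=[-a,a]$,*
$$
w''=-2\eta_\sigma*u+O(\sigma^\infty),\qquad w'=-2\eta_\sigma*U+O(\sigma^\infty).
$$

*Proof.* On $[-1,1]$ we have $q,m\asymp1$ and $P\le CK_\epsilon$. On each $J_a$, the functions $q-1$ and $m-1$ and their derivatives are $O(\sigma^\infty)$. Therefore
$$
\partial_x^j(P-K_\epsilon)(x,y)=O(\sigma^\infty)\qquad(x\in J_a,\ |y|\le1,\ j\le2).\tag{19}
$$

The eigenvalue equation gives $\|\phi_0\|_\infty\le C\sigma^{-1/2}$. Together with (19), it also gives
$$
(1+\delta_*)\sup_{J_b}\phi_0\le\sup_{J_{b+\sqrt\sigma}}\phi_0+O(\sigma^\infty),
$$
uniformly for $a\le b\le(1+a)/2$. Iterating $c/\sqrt\sigma$ times shows that $\phi_0=O(\sigma^\infty)$ on every $J_a$. Differentiating the eigenvalue equation gives the same bound for $\phi_0''$.

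Let $\psi=Gu$. By the definition of $G$,
$$
w=T\psi-\epsilon\langle u,\phi_0\rangle\phi_0.\tag{20}
$$
Since $T\psi=GTu$ and $\|Tu\|\le C\sigma^{-1/2}$, Lemma A.1 gives $\|\psi\|_1\le C\sigma^{-1/2}$.

Extend $\psi$ by zero and put $r=\psi-K_\epsilon*\psi-\epsilon u$. Then $\|r\|_{L^1(\mathbb R)}\le C\sigma^{-1/2}$. By (19) and (20), $r=O(\sigma^\infty)$ on every $J_a$. As $\eta$ is Schwartz, $\eta_\sigma*r=O(\sigma^\infty)$ there too.

Comparing Fourier transforms gives
$$
(K_\epsilon*\psi)''=-\frac2\epsilon\,\eta_\sigma*(\psi-K_\epsilon*\psi)=-2\eta_\sigma*u-\frac2\epsilon\,\eta_\sigma*r.
$$
By (19) and (20), the left side equals $w''+O(\sigma^\infty)$ on $J_a$. This proves the first formula. The second follows by integrating from zero, because $w'$ and $\eta_\sigma*U$ are odd. ∎

This proves (16).

## Appendix C. Regularity of the flow

**Well-posedness.** In this part $\epsilon$ is fixed and constants may depend on it. Let $\Pi$ be the projection onto $\phi_0$. The operator
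$$
G-\epsilon I=-\epsilon\Pi+\epsilon T(I-\Pi)+TGT
$$
has a smooth kernel. So (15) is the porous medium equation $\partial_tu=(\frac\epsilon2(u^2)'+uw')'$, with all derivatives of $w$ bounded in terms of the mass.

Existence follows by the standard viscous approximation (cf. Bertozzi and Slepčev, 2010). Add $\theta u''$, keep zero total flux, and smooth the initial datum so that it is positive. Testing with $\log u$ and $u^2$ bounds $u$ and $u^2$ in $L^2(0,\tau;H^1)$, uniformly in $\theta$. The flux is then bounded in $L^2$, and the Aubin–Lions lemma permits the limit $\theta\to0$.

For uniqueness, let $Z=\int_{-1}^x(u_1-u_2)$ for two solutions with the same initial datum. Then $Z(\pm1)=0$, and integrating by parts against the smooth kernel gives $\|w_1'-w_2'\|_\infty\le C\|Z\|$. The porous medium term has a favorable sign, so
$$
\frac d{dt}\|Z\|^2\le C(1+\|u_2\|)\|Z\|^2.
$$
Thus $Z=0$. In particular, even data give even solutions.

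**Proof of (17).** Constants are again independent of $\epsilon$. Let $\chi$ be the fourth power of a cutoff in $C_c^\infty((-1,1);[0,1])$ that equals one on $J_a$. Then $\chi'^2\le C\chi^{3/2}$. Put $f=\chi u$ and $h(u)=u\log u-u+1\ge0$.

Test (15) with $\chi^2\log(u+\theta)$ and let $\theta\to0$ by dominated convergence. After one integration by parts,
$$
\frac d{dt}\int\chi^2h(u)=-\epsilon\int\chi^2u'^2-2\epsilon\int\chi\chi'u\,u'\log u+\int\chi^2uw''+2\int\chi\chi'u(1-\log u)\,w'.
$$

By Young's inequality, the first two terms sum to at most
$$
-\tfrac38\epsilon\|f'\|^2+C\epsilon\int\chi'^2\big(1+u^{5/2}\big)\le-\tfrac38\epsilon\|f'\|^2+C\epsilon\big(1+\|f'\|\big).
$$
Here we used $\int\chi'^2u^{5/2}\le C\|f\|_\infty^{3/2}\int u$ and $\|f\|_\infty^{3/2}\le\frac32\|f\|_1^{1/2}\|f'\|$.

For the third term, the kernel $(\chi(x)-\chi(y))\eta_\sigma(x-y)$ is bounded uniformly in $\sigma$. By Lemma B.1 and $\int u=2$, this term equals $-2\langle f,\eta_\sigma*f\rangle+O(1)$. Since $\hat\eta\ge0$ and $\hat\eta(\xi)\ge1-\xi^2/4$, it is at most
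$$
-\|f\|^2+\tfrac14\epsilon\|f'\|^2+C.
$$

For the fourth term, Lemma B.1 gives $|w'|\le C$ on the support of $\chi$. So this term is at most $C+C\int\chi u^{3/2}\le C+C\|f\|$.

Adding the bounds and absorbing the linear terms yields
$$
\frac d{dt}\int\chi^2h(u)+\frac12\|f\|^2+\frac\epsilon{16}\|f'\|^2\le C.
$$
Since $h\ge0$ and $u_0$ is bounded, integration over $[0,\tau]$ proves (17). ∎
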